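\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}
\newcommand{\M}{\mathcal{M}}
\newcommand{\St}{\mathcal{S}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\mathrm{B}}
\newcommand{\ind}{\mathbb{I}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Var}{Var}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}{Remark}

\begin{document}

\title{\bf On standardness: distance to the standard distributions and optimal rates for approximate decidability}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

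\begin{abstract}
A probability measure is standard, with constant $a$ and exponent $b$, if every ball of radius $r\le\lambda$ centred on its support has mass at least $ar^b$. Set estimation and topological data analysis rely on this condition, but whether it holds for some constants cannot be decided from a sample. We determine how well it can be decided approximately. Fix $b\le d$, $\lambda$, and two constants $a'<a$, as close as we like. Among all distributions on $[0,1]^d$, consider those that are standard with constant $a$, and those at Wasserstein distance $W_p\ge\eps$ from every distribution that is standard with constant $a'$. We prove that $n$ observations separate the two classes if and only if $\eps$ is at least of order $(n\log n)^{-1/b}+n^{-1/p}$. With no regularity assumption, the standardness constant at scale $\lambda$ can be estimated to any fixed accuracy up to a perturbation of the distribution of this size. The main tool is a local formula, up to constants, for the distance to the standard distributions. If $a'<8^{-b}a$, the testing rate is attained in every compact metric space of diameter at most one, with constants independent of the space.
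\end{abstract}

\section{Introduction}

A set can be recovered from a random sample only if every part of it has a fair chance of being sampled. Standardness is the usual way to say so. A probability measure $\nu$ with support $S$ is standard, with exponent $b$, if there are $a,\lambda>0$ such that
\begin{equation}\label{st}
\nu(\B(x,r))\ge ar^b\qquad\text{for all }x\in S,\ 0<r\le\lambda .
\end{equation}
The case $b=d$ is classical in set estimation in $\R^d$. Smaller exponents describe data on curves, surfaces or fractals. The constant $a$ enters smoothing parameters, error bounds and confidence sets, so one would like to check \eqref{st} on the data and to find the best $a$.

Cholaquidis, Moreno and Pateiro-L\'opez \cite{cmp} studied both questions for $b=d$. They showed that a plug-in estimator of the constant is strongly consistent when $\inf_{x\in S}\nu(\B(x,r))/r^d$ has a positive finite limit as $r\to0$ and small spheres carry no mass. They also showed that no procedure consistently decides whether $\nu$ is standard. Thus the positive result requires more than standardness, and standardness cannot be checked. This leaves open what $n$ observations from an \emph{arbitrary} distribution can say about \eqref{st}.

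The obstruction is that standardness can be destroyed by moving very little mass, or by moving mass a very short way. The Wasserstein distance $W_p$ accounts for both. We therefore fix $b$ and $\lambda$ and study $D_a(\nu)$, the $W_p$-distance from $\nu$ to the distributions that satisfy \eqref{st}. Put
\begin{equation}\label{rate}
\eps_n=(n\log n)^{-1/b}+n^{-1/p}.
\end{equation}
We prove the following for distributions on $[0,1]^d$, with $0<b\le d$, $1\le p<\infty$ and any fixed $0<a'<a\le\lambda^{-b}$.

\begin{enumerate}
\item \emph{The distance to standardness is local} (Theorem \ref{th:geo}). Up to a constant factor and an arbitrarily small change of $a$, it is the $L^p(\nu)$-norm of the largest radius at which \eqref{st} fails.
\item \emph{It can be estimated at resolution $\eps_n$} (Theorem \ref{th:upper}). There is a statistic $\hat D_n$ such that $D_{a'}(\nu)\le C(\hat D_n+\eps_n)$ and $\hat D_n\le C(D_a(\nu)+\eps_n)$, with prescribed probability, uniformly in $\nu$. This yields a test of standardness and an estimator of the best constant in \eqref{st}.
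\item \emph{This resolution is optimal} (Theorem \ref{th:lower}). For small $c>0$, no test separates the distributions that satisfy \eqref{st} from those with $D_{a'}(\nu)\ge c\eps_n$.
\end{enumerate}

For $b>p$, the resolution $\eps_n$ is finer than the spacing $n^{-1/b}$ of a $b$-dimensional sample. The test detects failures of \eqref{st} in balls whose expected number of observations is of order $1/\log n$.

Two restrictions are built into these statements: $\lambda$ is fixed, and there is a gap between $a'$ and $a$. Proposition \ref{pr:need} shows that neither can be dropped in general.

Section \ref{sec:back} fixes notation and reviews earlier work. Sections \ref{sec:dist}, \ref{sec:est} and \ref{sec:lower} state the geometric, the positive and the negative results. Section \ref{sec:conc} lists what remains open. The proofs are in the appendices.

\section{Background and related work}\label{sec:back}

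\subsection{Some notation}

We write $\B(x,r)$ for the closed ball, $\B(F,r)=\{x:\dist(x,F)\le r\}$ for the parallel set of $F$, and $\omega_d$ for the volume of the unit ball. The total mass of a measure $\xi$ is $|\xi|$, its restriction to $F$ is $\xi|_F$, and $\delta_x$ is the unit mass at $x$. Let $\M$ be the set of Borel probability measures on $I=[0,1]^d$. The distance $W_p(\nu,\sigma)$ is the infimum of $(\E\|X-Y\|^p)^{1/p}$ over the couplings $(X,Y)$ of $\nu$ and $\sigma$. The observations $X_1,\dots,X_n$ are i.i.d.\ with law $\nu\in\M$, and procedures may be randomized.

Unless otherwise stated, $0<b\le d$, $0<\lambda<1$ and $1\le p<\infty$ are fixed. The letters $c$ and $C$ denote positive constants that may change from line to line. They never depend on $\nu$ or $n$, and neither does the meaning of ``$n$ large''.

\subsection{Standardness in set estimation and topological data analysis}

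Standardness was brought into set estimation in \cite{cuevas}. It implies that the sample is within Hausdorff distance $O_P((\log n/n)^{1/b})$ of the support, and the same bound follows for persistence diagrams \cite{crc,cglm}. Confidence sets derived from this bound require the value of $a$. Fasy et al.\ \cite{fasy} estimate it by the smallest normalized ball count, under smoothness conditions. This is the estimator analysed and corrected for bias in \cite{cmp}, and it remains in use \cite{pcc}.

In robust geometric inference one assumes only that the sampling distribution is $W_2$-close to a standard one. This is the hypothesis under which the distance to a measure of Chazal, Cohen-Steiner and M\'erigot \cite{ccm} approximates the distance to the underlying set. It says that $D_a(\nu)$ is small for $p=2$, so Corollary \ref{co:test} gives a test of it. We know of no earlier minimax rate for testing either form of the assumption.

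\subsection{Related testing problems}

Donoho \cite{donoho} showed that many functionals admit only one-sided confidence bounds, which he obtained from their envelopes over neighbourhoods of a distribution. Our formulation follows that idea. Fefferman, Mitter and Narayanan \cite{fmn} test whether a distribution is close in mean square to a manifold, also with a gap in the parameters.

Since $D_a$ is $1$-Lipschitz for $W_p$, one could plug in the empirical measure $\nu_n$ and bound the error by $W_p(\nu_n,\nu)$. Even for standard $\nu$, that distance can be of order $n^{-1/b}$ or $n^{-1/(2p)}$; see \cite{wb}. The rate $\eps_n$ is of smaller order than $n^{-1/b}+n^{-1/(2p)}$, by a power of $n$ when $b<2p$.

The replacement of $n$ by $n\log n$ is well known for the support size and the entropy of a discrete distribution \cite{vv,jvhw,wy16,wy19}; for testing the support size, see \cite{fph}. We borrow from that literature the use of polynomial approximation for upper bounds and of moment matching for lower bounds, which goes back to \cite{lns}. The order $(n\log n)^{-1/d}$ also appears as a lower bound for estimating Wasserstein distances \cite{nwr}; see \cite{kw} for recent related rates. The additional difficulty here is geometric. Condition \eqref{st} involves overlapping balls of all radii, centred on an unknown set, and correcting it in one ball may break it in others.

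\section{The distance to standardness}\label{sec:dist}

\begin{definition}
The standardness constant of $\nu\in\M$ at scale $\lambda$ is
\[
\Upsilon_\lambda(\nu)=\inf\Big\{\frac{\nu(\B(x,r))}{r^b}:\ x\in\supp\nu,\ 0<r\le\lambda\Big\}\in[0,\lambda^{-b}].
\]
For $0<a\le\lambda^{-b}$, let
\[
\St_a=\{\sigma\in\M:\Upsilon_\lambda(\sigma)\ge a\},\qquad D_a(\nu)=\inf_{\sigma\in\St_a}W_p(\nu,\sigma).
\]
\end{definition}

Each $\St_a$ contains the point masses. For $b=d$, the standardness constant of \cite{cmp} is $\Upsilon(\nu)=\lim_{\lambda\downarrow0}\Upsilon_\lambda(\nu)/\omega_d$.

The infimum defining $D_a$ runs over measures with arbitrary supports. We compare it with a quantity that involves only the $\nu$-masses of balls.

\begin{definition}
The failure radius of $\nu$ at $x$ is
\[
\rho_a(x)=\sup\{r\in(0,\lambda]:\nu(\B(x,r))<ar^b\},\qquad\sup\emptyset=0.
\]
We put $R_a(\nu)=(\int\rho_a^p\,d\nu)^{1/p}$.
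\end{definition}

The map $x\mapsto\nu(\B(x,r))$ is upper semicontinuous, so $\rho_a$ is lower semicontinuous. Hence $R_a(\nu)=0$ if and only if $\nu\in\St_a$. The next theorem makes this equivalence quantitative.

\begin{theorem}\label{th:geo}
Let $0<a'<a\le\lambda^{-b}$. There is $C=C(d,b,p,\lambda,a,a')$ such that, for every $\nu\in\M$,
\[
\textup{(i)}\quad R_{a'}(\nu)\le CD_a(\nu),\qquad\qquad\textup{(ii)}\quad D_{a'}(\nu)\le CR_a(\nu).
\]
\end{theorem}

\begin{remark}
Part (ii) is the difficult one. Collapsing $\nu$ onto a suitable finite set proves it for $a'=2^{-b}a$ (see the proof of Theorem \ref{th:metric}). But a fixed loss does not allow the constant to be estimated to arbitrary accuracy. To reach every $a'<a$, we cut $\nu$ into pieces on which almost all failures occur at much smaller scales. We replace each piece by a measure that is standard down to scale zero, and take the extra mass this requires from nearby.
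\end{remark}

\section{Estimation of the distance and of the standardness constant}\label{sec:est}

\subsection{The statistic}

Theorem \ref{th:geo} suggests estimating, for each radius $r$, the proportion of points whose ball of radius $r$ is too light, and adding these proportions with weights $r^p$. Given $a'<a$, put $\gamma=(a'/a)^{1/4}$ and $m=\lfloor n/5\rfloor$. For $j\ge1$ let
\[
r_j=\lambda\gamma^{j/b},\qquad t_j=m\gamma a r_j^b .
\]
Draw $N\sim\mathrm{Poisson}(m)$ independently of the data. Let $Z_j(x)$ be the number of indices $i\in\{m+1,\dots,m+N\}$ with $X_i\in\B(x,r_j)$. Set
\[
A=1+p/b,\qquad C_0=16A/(1-\gamma)^2,\qquad \bar t=C_0\log\log n,\qquad k=\lfloor(\log n)/20\rfloor .
\]
Fix a $C^\infty$ function $\psi:\R\to[0,1]$ that equals $1$ on $(-\infty,\gamma]$ and $0$ on $[1,\infty)$. A count $z\in\{0,1,\dots\}$ receives a score $g_j(z)$ as follows.
\begin{itemize}
\item If $t_j>\bar t$, we call $j$ \emph{coarse} and put $g_j(z)=\ind\{z\le(1+\gamma)t_j/2\}$.
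\item If $1/\log n\le t_j\le\bar t$, we call $j$ \emph{fine}. Let $P_j$ be the polynomial of degree at most $k$ that is uniformly closest to $e^y\psi(y/t_j)$ on $[0,3k]$. Put $g_j(z)=P_j^{(z)}(0)$, its derivative of order $z$ at the origin.
\end{itemize}
The other indices are discarded. Define
\begin{equation}\label{stat}
\hat T_n=\frac1m\sum_{i=1}^m\ \sum_{j\text{ coarse or fine}}r_j^p\,g_j(Z_j(X_i)),\qquad \hat D_n=\max(\hat T_n,0)^{1/p}.
\end{equation}
If $N>2m$, we set $\hat D_n=0$ instead.

\begin{theorem}\label{th:upper}
Let $0<a'<a\le\lambda^{-b}$ and $\alpha\in(0,1)$. There is $C=C(d,b,p,\lambda,a,a',\alpha)$ such that, for $n$ large and every $\nu\in\M$, with probability at least $1-\alpha$,
\begin{equation}\label{main}
D_{a'}(\nu)\le C(\hat D_n+\eps_n)\qquad\text{and}\qquad\hat D_n\le C(D_a(\nu)+\eps_n).
\end{equation}
\end{theorem}

The following test is an immediate consequence. For $\eps=0$ it tests standardness itself.

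\begin{corollary}\label{co:test}
In the setting of Theorem \ref{th:upper}, let $\eps\ge0$ and reject when $\hat D_n>C(\eps+\eps_n)$. The probability of rejection is at most $\alpha$ if $D_a(\nu)\le\eps$. It is at least $1-\alpha$ if $D_{a'}(\nu)>C(C+1)(\eps+\eps_n)$.
\end{corollary}

\subsection{The standardness constant}

Let $\Upsilon_\lambda(\nu;\eps)=\sup\{\Upsilon_\lambda(\sigma):\sigma\in\M,\ W_p(\nu,\sigma)\le\eps\}$ be the best constant available within distance $\eps$ of $\nu$.

\begin{corollary}\label{co:const}
Let $\eta>0$ and $\alpha\in(0,1)$. There are a constant $C$ and estimators $\hat\Upsilon_n$ such that, for $n$ large and every $\nu\in\M$, with probability at least $1-\alpha$,
\begin{equation}\label{sand}
\Upsilon_\lambda(\nu)-\eta\ \le\ \hat\Upsilon_n\ \le\ \Upsilon_\lambda(\nu;C\eps_n)+\eta .
\end{equation}
If $\eta$ and $\alpha$ tend to zero slowly enough, then $\hat\Upsilon_n\to\Upsilon_\lambda(\nu)$ in probability for every $\nu\in\M$.
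\end{corollary}

Thus $\hat\Upsilon_n+\eta$ is an upper confidence bound for the constant of $\nu$. At the same time, $\hat\Upsilon_n-\eta$ is a lower confidence bound for the best constant within distance $C\eps_n$ of $\nu$.

\subsection{General metric spaces}

The definitions above make sense in any metric space, which is the setting of \cite{cglm}. With a wider gap between $a'$ and $a$, the ambient space plays no role.

\begin{theorem}\label{th:metric}
Replace $I$ by a compact metric space of diameter at most one. Let $b>0$, $0<a\le\lambda^{-b}$, $0<a'<8^{-b}a$ and $\alpha\in(0,1)$. There is a statistic $\hat D_n$, which uses the data only through their pairwise distances, such that \eqref{main} holds with probability at least $1-\alpha$ for all $n\ge n_0$ and every Borel probability measure $\nu$. The constants $C$ and $n_0$ depend only on $b,p,\lambda,a,a'$ and $\alpha$.
\end{theorem}

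\section{Non-decidability at finer resolutions}\label{sec:lower}

The rate \eqref{rate} cannot be improved, however wide the gap between $a'$ and $a$.

\begin{theorem}\label{th:lower}
Let $0<a'\le a\le\lambda^{-b}$ and $\alpha\in(0,1)$. There is $c>0$ such that, for $n$ large, every test $\phi=\phi(X_1,\dots,X_n)\in[0,1]$ satisfies
\begin{equation}\label{low}
\sup_{\nu\in\St_a}\E_\nu\phi+\sup_{\nu\in\M:\,D_{a'}(\nu)\ge c\eps_n}\E_\nu(1-\phi)\ \ge\ 1-\alpha .
\end{equation}
\end{theorem}

\begin{remark}
If $\eta<\lambda^{-b}/2$ and $\alpha<1/2$, no estimator satisfies \eqref{sand} with $o(\eps_n)$ in place of $C\eps_n$. Indeed, take $a=\lambda^{-b}$ and $a'<a-2\eta$. Rejecting when $\hat\Upsilon_n<a-\eta$ would then contradict Theorem \ref{th:lower}. The rate in Theorem \ref{th:metric} is also optimal in the worst case, since the examples in the proof of Theorem \ref{th:lower} lie in sets of diameter at most one.
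\end{remark}

The last result concerns the two restrictions mentioned in the Introduction.

\begin{proposition}\label{pr:need}
\textup{(i)} If $a'=a$ and $a\lambda^b<1/2$, then \eqref{low} holds with $n^{-1/(2p)}$ in place of $\eps_n$. So for such $a$, and $b\le2p$, the rate $\eps_n$ cannot be attained without a gap.

\textup{(ii)} For $b=d$, the limiting constant $\Upsilon(\nu)$ has no consistent estimator on the class of all standard distributions.
\end{proposition}

\section{Concluding remarks}\label{sec:conc}

At a fixed scale $\lambda$, and up to an arbitrarily small change in the constant, $n$ observations decide standardness at Wasserstein resolution $(n\log n)^{-1/b}+n^{-1/p}$ and at no finer one. This requires no density, no shape restriction and no limit of normalized ball masses.

Several questions remain. We have not determined the rate for $a'=a$. The constant in Theorem \ref{th:geo}(ii) comes from a compactness argument, so we do not know how fast the gap may shrink with $n$. That constant does not enter the critical value of the test, which depends only on the second inequality in \eqref{main}. Finally, the tuning constants in \eqref{stat} were chosen for the proof, and we make no claim about moderate sample sizes.

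\appendix

\section{Proofs of the results in Section \ref{sec:dist}}

For $q\in(0,1)$ and $r_j=\lambda q^j$, define
\[
\Phi_a=\sum_{j\ge1}r_j^p\,\nu\{x:\nu(\B(x,r_j))<ar_j^b\}.
\]
If $\nu(\B(x,r_j))<ar_j^b$, then $r_j\le\rho_a(x)$. Conversely, if $r_j<\rho_{aq^b}(x)\le r_{j-1}$, then $\nu(\B(x,r_j))<aq^br_{j-1}^b=ar_j^b$. Therefore
\begin{equation}\label{disc}
q^pR_{aq^b}(\nu)^p\le\Phi_a\le(1-q^p)^{-1}R_a(\nu)^p.
\end{equation}

\begin{proof}[Proof of Theorem \ref{th:geo}(i)]
Choose $q\in(0,1)$ with $a''=a'q^{-b}<a$, and $\eta\in(0,1/2)$ with $c_1=a(1-2\eta)^b-a''>0$. Let $(X,Y)$ be a coupling of $\nu$ and some $\sigma\in\St_a$. For $r\le\lambda$ put
\[
F=\{x:\nu(\B(x,r))<a''r^b\},\qquad \Delta(r)=\Pb(\|X-Y\|>\eta r).
\]
The part of $F$ outside $\B(\supp\sigma,\eta r)$ has $\nu$-mass at most $\Delta(r)$. In the remaining part take a maximal family $x_1,\dots,x_K$ with mutual distances greater than $r$. The balls $\B(x_i,r)$ cover that part, so its mass is at most $Ka''r^b$.

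For each $i$ we have $\sigma(\B(x_i,(1-\eta)r))\ge a(1-2\eta)^br^b$ and $\nu(\B(x_i,r))<a''r^b$. Hence
\[
\Pb\big(Y\in\B(x_i,r),\ \|X-Y\|>\eta r\big)\ge c_1r^b.
\]
No point lies in more than $3^d$ of the balls $\B(x_i,r)$, so $Kc_1r^b\le3^d\Delta(r)$. Thus $\nu(F)\le C\Delta(r)$. By \eqref{disc},
\[
q^pR_{a'}(\nu)^p\le\Phi_{a''}\le C\sum_jr_j^p\Delta(r_j)\le C\,\E\|X-Y\|^p.\qedhere
\]
\end{proof}

For part (ii) we first show that standardness over a long range of scales can be continued down to scale zero, after a small change of the measure.

\begin{lemma}\label{le:local}
Let $\eta\in(0,1)$, $H=1+(1+2/\eta)^d$ and $\theta,\zeta,M_0>0$. There is $\kappa\in(0,\theta/2)$ with the following property. Let $\xi$ be a measure on $\B(0,3)$ with $|\xi|\le M_0$. Let $G\subset\B(0,3)$ be a non-empty Borel set such that $\xi(\B(x,r))\ge r^b$ for $x\in G$ and $\kappa<r\le\theta$. Then there is a measure $\sigma$ such that
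\begin{enumerate}
\item[(a)] $\supp\sigma\subset\B(G,\zeta)$;
\item[(b)] $\sigma(\B(z,r))\ge(1-\eta)^br^b$ for $z\in\supp\sigma$ and $0<r\le\theta$;
\item[(c)] $\sigma(\B(F,\zeta))\ge\xi(F\cap G)-\zeta$ for every Borel set $F$;
\item[(d)] $|\sigma|\le\xi(G)+H\xi(G^c)+\zeta$.
\end{enumerate}
\end{lemma}

\begin{proof}
Suppose that there are counterexamples $(\xi_i,G_i)$ with $\kappa_i\to0$. Along a subsequence, $\overline{G_i}$ converges to a compact set $G_\infty$ in Hausdorff distance, and $\xi_i|_{G_i}\to\xi'$ and $\xi_i|_{G_i^c}\to\xi''$ weakly. The measure $\xi'$ is carried by $G_\infty$. If $z\in G_\infty$ and $0<r'<r\le\theta$, then for large $i$ the ball $\B(z,r)$ contains a ball of radius $r'$ centred in $G_i$. The portmanteau theorem gives
\begin{equation}\label{limit}
(\xi'+\xi'')(\B(z,r))\ge r^b,\qquad z\in G_\infty,\ 0<r\le\theta .
\end{equation}

We now replace $\xi''$ by a measure on $G_\infty$. Let $\Pi$ be a Borel nearest-point map onto $G_\infty$. Given $y$, put $s=\dist(y,G_\infty)$ and let $U_y$ be uniform on $\B(y,(1/\eta+1/2)s)$. Define
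\[
K_y=\delta_{\Pi(y)}+(1+2/\eta)^d\,\mathrm{Law}(\Pi(U_y)),
\]
a measure of mass $H$ on $G_\infty$. We claim that $K_y(\B(z,r))\ge1$ whenever $z\in G_\infty$ and $\|y-z\|\le(1-\eta)r$. If $s\le\eta r$, then $\Pi(y)\in\B(z,r)$. Otherwise $s\le\|y-z\|\le r<s/\eta$. In that case $U_y$ falls in $\B(z,s/2)$ with probability $(1+2/\eta)^{-d}$, and $\Pi$ maps that ball into $\B(z,s)\subset\B(z,r)$. This proves the claim.

Let $\sigma=\xi'+\int K_y\,d\xi''(y)$. It is carried by $G_\infty$, and it satisfies (b) by the claim and \eqref{limit}. Also $\sigma\ge\xi'$ and $|\sigma|=|\xi'|+H|\xi''|$. Weak convergence implies convergence in the Prokhorov distance, so (a), (c) and (d) hold for $(\xi_i,G_i)$ when $i$ is large. This is a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:geo}(ii)]
Write $\rho=\rho_a$ and replace $\nu$ by $\nu/a$. Then $|\nu|=1/a$, and $\nu(\B(x,r))\ge r^b$ whenever $x\in\R^d$ and $\rho(x)<r\le\lambda$. Put $h=(\int\rho^pd\nu)^{1/p}$. We must transport $\nu$, at cost at most $Ch^p$, to a measure that is standard with constant $a'/a$. If $h=0$ there is nothing to do. If $h$ exceeds a constant $h_0$, a point mass will do. So assume $0<h\le h_0$.

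Constants are chosen in the following order.
\begin{itemize}
\item Take $\eta\in(0,1/4)$ with $((1-2\eta)^b-\eta)/(1+2\eta)\ge a'/a$, and $H$ as in Lemma \ref{le:local}.
\item Take $\theta\in(0,1/4)$ with $9c_dH\theta\le\eta$, where $c_d$ is the dimensional constant in Step 2.
\item Take $\zeta>0$ with $4\zeta\le\eta\theta$ and $(H+1)\zeta\le\theta^{1+b}$, and small enough for Steps 4 and 5. The conditions there involve only $d,b,\lambda,\eta$ and $\theta$.
\item Put $M=(5/\zeta)^d(60/\eta)^b$, and take $\kappa$ from Lemma \ref{le:local} with $M_0=M/\theta$.
\item Finally, take $h_0\le\lambda$ small enough for Steps 1 and 4.
\end{itemize}
For a half-open dyadic cube $Q$, let $s_Q$ be its diameter and let $N_Q=\B(Q,3s_Q)$.

\medskip\noindent\emph{Step 1: the working scale.}
Call $Q$ \emph{bad} if $s_Q\ge h/22$ and
\[
\nu\{y\in N_Q:\rho(y)>\kappa s_Q\}>\zeta s_Q^b.
\]
The sets $N_Q$ of each generation have bounded overlap, so
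\begin{equation}\label{bad}
\sum_{Q\text{ bad}}s_Q^{b+p}\le\frac1\zeta\int\sum_{Q:\ y\in N_Q,\ s_Q<\rho(y)/\kappa}s_Q^p\ d\nu(y)\le Ch^p.
\end{equation}
Hence there are finitely many bad cubes. For small $h_0$ they all satisfy $23s_Q\le\lambda$.

Set aside the measure $\eta\nu$ as a reserve, and go through the bad cubes in order of non-increasing diameter. Each cube $Q$ takes from the remaining reserve a submeasure $\pi_Q$ of mass $Ms_Q^b$ carried by $\B(Q,23s_Q)$. If this is impossible, $\pi_Q$ is all the reserve remaining in that set, and we say that $Q$ has \emph{failed}. Put $\pi_Q=0$ if $Q$ is not bad. Thus $\sum_Q\pi_Q\le\eta\nu$. Define
\[
u(x)=\inf_y\{\eta\rho(y)+\|x-y\|\},\qquad v(x)=\max_{Q\text{ failed}}(23s_Q-\dist(x,Q))_+,\qquad \ell=\max(h,u,v),
\]
with $v=0$ if no cube has failed. The function $\ell$ is $1$-Lipschitz and $h\le\ell\le\lambda$.

If $Q$ has failed, the reserve on $\B(Q,23s_Q)$ has been used up by cubes at least as large as $Q$. Therefore $\eta v^p\le23^p\sum_Qs_Q^p\,d\pi_Q/d\nu$ holds $\nu$-almost everywhere. Together with \eqref{bad} and $u\le\rho$, this gives
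\begin{equation}\label{ell}
\int\ell^p\,d\nu\le Ch^p.
\end{equation}
Moreover,
\begin{equation}\label{large}
\nu(\B(x,r))\ge(1-\eta)^br^b\qquad\text{whenever }\ell(x)/\eta<r\le\lambda .
\end{equation}
Indeed, some $y$ satisfies $\eta\rho(y)+\|x-y\|<\eta r$. Then $r'=r-\|x-y\|$ exceeds both $\rho(y)$ and $(1-\eta)r$, and $\B(y,r')\subset\B(x,r)$.

\medskip\noindent\emph{Step 2: a partition with light boundaries.}
We use a Whitney decomposition. The maximal dyadic cubes with $10s_Q\le\inf_Q\ell$ partition $\R^d$. Let $\W$ be the finite family of those that meet $I$. By maximality, $\ell<22s_Q$ on each $Q\in\W$. So $s_Q>h/22$, and no cube of $\W$ has failed. Also
\begin{equation}\label{whit}
7s_Q\le\ell\le25s_Q\quad\text{on }N_Q .
\end{equation}
For $Q,Q'\in\W$, write $Q'\sim Q$ if $N_Q$ meets $N_{Q'}$. Then $s_Q/4\le s_{Q'}\le4s_Q$, so the number of $Q'\sim Q$ is bounded in terms of $d$. Consequently the measures
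\[
\beta_Q=\sum_{Q'\sim Q}\nu|_{N_{Q'}}\qquad\text{satisfy}\qquad\sum_{Q\in\W}\beta_Q\le c_d\,\nu
\]
for a constant $c_d$. Each $\beta_Q$ is carried by $\B(Q,31s_Q)\cap\{\ell\ge s_Q\}$.

By averaging over $w\in[0,1]$, we can choose $w_Q\in[0,1]$ so that the shell
\[
\Gamma_Q=\{x:|\dist(x,Q)-w_Qs_Q|\le4\theta s_Q\}\subset N_Q
\]
has mass at most $8\theta\nu(N_Q)$. Order $\W$ arbitrarily, and put
\[
U_Q=\B(Q,w_Qs_Q),\qquad A_Q=U_Q\setminus\bigcup_{Q'\text{ before }Q}U_{Q'}.
\]
The sets $A_Q$ are disjoint and cover $I$.

Let $y\in\B(A_Q,\theta s_Q)\setminus A_Q$. If $y\notin U_Q$, then $y\in\Gamma_Q$. Otherwise $y\in U_{Q'}$ for an earlier cube $Q'\sim Q$. Since $A_Q$ misses $U_{Q'}$ and $\theta s_Q\le4\theta s_{Q'}$, we then have $y\in\Gamma_{Q'}$. It follows that
\begin{equation}\label{shell}
\nu\big(\B(A_Q,\theta s_Q)\setminus A_Q\big)\le8\theta|\beta_Q| .
\end{equation}

\medskip\noindent\emph{Step 3: replacing the pieces.}
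Say that $Q\in\W$ is of \emph{type I} if it is not bad and $\nu(N_Q)\le(M/\theta)s_Q^b$. Otherwise it is of \emph{type II}.

For type I, let $G_Q=A_Q\cap\{\rho\le\kappa s_Q\}$, so that $\nu(A_Q\setminus G_Q)\le\zeta s_Q^b$. If $G_Q$ is empty, put $\sigma_Q=0$. If not, apply Lemma \ref{le:local} to $G_Q$ and $\nu|_{\B(G_Q,\theta s_Q)}$, with the origin in $Q$, lengths in units of $s_Q$ and masses in units of $s_Q^b$. Let $\sigma_Q$ be the resulting measure. In this case $|\beta_Q|\ge\nu(N_Q)\ge(\theta s_Q)^b$. So (d), \eqref{shell} and the choice of $\zeta$ give
\[
|\sigma_Q|\le\nu(A_Q)+8H\theta|\beta_Q|+(H+1)\zeta s_Q^b\le\nu(A_Q)+9H\theta|\beta_Q|.
\]

For type II, take a maximal subset of $A_Q$ with mutual distances greater than $\zeta s_Q$. It has at most $(5/\zeta)^d$ points. Obtain $\sigma_Q$ by moving $\nu|_{A_Q}$ to the nearest of these points, and then adding mass $(60s_Q/\eta)^b$ at each of them. Then $|\sigma_Q|\le\nu(A_Q)+Ms_Q^b$. If $Q$ is bad, $Ms_Q^b=|\pi_Q|$, because $Q$ has not failed. If it is not bad, $Ms_Q^b<\theta\nu(N_Q)\le\theta|\beta_Q|$.

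In all cases $\supp\sigma_Q\subset N_Q$, and
\begin{align}
|\sigma_Q|&\le\nu(A_Q)+9H\theta|\beta_Q|+|\pi_Q|,\label{mass}\\
\sigma_Q(\B(F,\zeta s_Q))&\ge\nu(F\cap A_Q)-2\zeta s_Q^b\qquad\text{for every Borel set }F.\label{dom}
\end{align}

\medskip\noindent\emph{Step 4: balancing the masses.}
Let $\Sigma=\bigcup_{Q\in\W}\supp\sigma_Q$. We claim that $\dist(x,\Sigma)\le5r$ whenever $r=2\ell(x)/\eta\le\lambda$.

Suppose first that $\ell>\ell(x)/2$ on $\B(x,r)$. By \eqref{whit}, each $A_Q$ that meets this ball has $\eta r/100\le s_Q\le2r/7$. The number of such cubes is bounded in terms of $d$ and $\eta$. By \eqref{large}, $\nu(\B(x,r))\ge(r/2)^b$. For small $\zeta$, \eqref{dom} therefore shows that one of these cubes has $\sigma_Q\ne0$. Since $N_Q$ has diameter at most $7s_Q$, we get $\dist(x,\Sigma)\le3r$.

Otherwise, move to a point $x'\in\B(x,r)$ with $\ell(x')\le\ell(x)/2$ and start again. This stops because $\ell\ge h$, and the moves have total length at most $2r$. The claim follows.

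For small $h_0$, \eqref{ell} shows that the claim applies to some point of $I$. So every point of $I$ is within $5\lambda+\sqrt d$ of $\Sigma$. Using this bound where $\ell(x)>\eta\lambda/2$, we obtain $\dist(x,\Sigma)\le C(d,\eta,\lambda)\,\ell(x)$ for all $x\in I$. Hence there are $L=L(d,\eta,\lambda)$ and points $z_Q\in\Sigma$ such that $N_Q\cup\{z_Q\}$ has diameter at most $Ls_Q$, for each $Q\in\W$.

The measures $\nu|_{A_Q}+9H\theta\beta_Q+\pi_Q$, $Q\in\W$, add up to at most $(1+2\eta)\nu$. Add to each of them the restriction of the deficit to $A_Q$. This gives measures $\nu_Q$, carried by $\B(Q,31s_Q)$, with $\sum_Q\nu_Q=(1+2\eta)\nu$. By \eqref{mass}, we can define positive measures
\[
\tau_Q=\sigma_Q+(|\nu_Q|-|\sigma_Q|)\,\delta_{z_Q},\qquad\tau=\sum_{Q\in\W}\tau_Q .
\]
Then $\supp\tau=\Sigma$ and $|\tau_Q|=|\nu_Q|\ge\nu(A_Q)$. The measure $\nu_Q-\pi_Q$ is carried by $\{\ell\ge s_Q\}$. So, by \eqref{bad} and \eqref{ell}, transporting each $\nu_Q$ to $\tau_Q$ costs at most
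\begin{equation}\label{cost}
C\sum_{Q\in\W}s_Q^p|\nu_Q|\le C\int\ell^pd\nu+C\sum_{Q\text{ bad}}s_Q^{b+p}\le Ch^p .
\end{equation}

\medskip\noindent\emph{Step 5: standardness of $\tau$.}
Let $z\in\supp\sigma_Q$ and $0<r\le\lambda$. We show that
\begin{equation}\label{goal}
\tau(\B(z,r))\ge\big((1-2\eta)^b-\eta\big)r^b.
\end{equation}
For type I and $r\le\theta s_Q$, this follows from Lemma \ref{le:local}(b). For type II and $r\le60s_Q/\eta$, the atom at $z$ suffices.

In the remaining cases $r>\theta s_Q$, and the ball $F=\B(z,(1-\eta)r)$ satisfies
\[
\nu(F)\ge(1-2\eta)^br^b .
\]
For type I this holds because some $x\in G_Q$ is within $\eta r$ of $z$, and $\rho(x)\le\kappa s_Q<r/2<(1-2\eta)r$. For type II it follows from \eqref{large}, since $\ell(z)\le25s_Q<\eta(1-\eta)r$.

On $F$ we have $\ell\le25s_Q+r\le26r/\theta$. So each $A_{Q'}$ that meets $F$ has $s_{Q'}\le4r/\theta$. If $Ls_{Q'}\le\eta r$, all of $\tau_{Q'}$ lies in $\B(z,r)$, and its mass is at least $\nu(A_{Q'})$. The other cubes have $\eta r/L<s_{Q'}\le4r/\theta$, and their number is bounded in terms of $d,\eta,\theta$ and $\lambda$. For them $\zeta s_{Q'}\le\eta r$, so \eqref{dom} gives
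\[
\tau_{Q'}(\B(z,r))\ge\nu(F\cap A_{Q'})-2\zeta(4r/\theta)^b.
\]
Summing over $Q'$, we get $\tau(\B(z,r))\ge\nu(F)-\eta r^b$ for small $\zeta$. This proves \eqref{goal}.

The measure $\tau/(1+2\eta)$ has the same mass as $\nu$ and is standard with constant $a'/a$. By \eqref{cost}, it is reached from $\nu$ at cost at most $Ch^p$. Finally, project it onto $I$. The projection is $1$-Lipschitz and fixes $\nu$, so it neither lowers the standardness constant nor raises the cost.
\end{proof}

\section{Proofs of the results in Section \ref{sec:est}}

We use two classical facts from approximation theory \cite{dl}. By Jackson's theorem, a $2\pi$-periodic $C^J$ function $F$ is uniformly within $C_Jk^{-J}\|F^{(J)}\|_\infty$ of a trigonometric polynomial of degree at most $k$. By Bernstein's growth lemma, a polynomial of degree at most $k$ that is bounded by $1$ on $[-1,1]$ is bounded by $(2|w|+1)^k$ at each $w\in\mathbb{C}$.

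\begin{lemma}\label{le:score}
Let $n$ be large and let $j$ be coarse or fine. Put $G_j(y)=\E g_j(Z)$, where $Z\sim\mathrm{Poisson}(y)$. Then, for all $y\ge0$,
\[
\ind\{y<\gamma t_j\}-e_j\le G_j(y)\le\ind\{y<t_j\}+e_j,\qquad e_j=C(t_j\log n)^{-A}.
\]
If $j$ is fine, then $|g_j|\le n^{1/8}$ and $g_j(z)=0$ for $z>k$.
\end{lemma}

\begin{proof}
Write $t=t_j$. If $j$ is coarse, Chernoff's bounds give the inequalities with error
\[
e^{-(1-\gamma)^2t/8}=e^{-2At/C_0}\le(\log n)^{-A}e^{-At/C_0}\le C(t\log n)^{-A}.
\]

Let $j$ be fine. For large $n$ we have $t\le3k$. Put
\[
f(w)=e^{tw}\psi(w),\qquad w(\vartheta)=(3k/t)\sin^2(\vartheta/2),\qquad F=f\circ w,
\]
and fix an integer $J\ge2A+4C_0$. The derivatives of $f$ of order at most $J$ are bounded by $Ce^{2t}$ on $[0,1]$, and they vanish on $[1,\infty)$. Where $w(\vartheta)\le1$, we have $|w^{(i)}(\vartheta)|\le(3k/t)^{i/2}$ for all $i\ge1$. The chain rule gives $\|F^{(J)}\|_\infty\le Ce^{2t}(k/t)^{J/2}$.

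Since $F$ is even, the trigonometric polynomial in Jackson's theorem can be taken even. It is then an algebraic polynomial of degree at most $k$ in $y=3k\sin^2(\vartheta/2)$. Hence
\[
\sup_{0\le y\le3k}|P_j(y)-e^y\psi(y/t)|\le Ce^{2t}(t\log n)^{-J/2}\le C(t\log n)^{-A}.
\]
The last step uses $t\log n\ge1$ and, when $t\ge1$, the bound $e^{2t}\le(\log n)^{2C_0}$. By Taylor's formula, $G_j(y)=e^{-y}P_j(y)$. This proves the inequalities for $y\le3k$.

On $[0,3k]$ we have $|P_j|\le2e^{\bar t}=2(\log n)^{C_0}$, since $P_j$ approximates at least as well as the zero polynomial. For $y=3kv$ with $v\ge1$, Bernstein's lemma gives
\[
|G_j(y)|\le2(\log n)^{C_0}(4ve^{-3v})^k\le2(\log n)^{C_0}e^{-k}\le C(t\log n)^{-A}.
\]
The same lemma bounds $|P_j|$ by $2(\log n)^{C_0}7^k$ on the complex disc $|y|\le3k$. By Cauchy's estimate and $z!\le(3k)^z$, this also bounds $|g_j(z)|$ for $z\le k$. It is at most $n^{1/8}$ for large $n$, because $(\log7)/20<1/8$.
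\end{proof}

\begin{proof}[Proof of Theorem \ref{th:upper}]
Since $\Pb(N>2m)\le1/m$, we may ignore the truncation and argue with an infinite sample. The points $X_{m+1},\dots,X_{m+N}$ then form a Poisson process $\mathcal P$ with intensity $m\nu$, independent of $X_1,\dots,X_m$. Thus $Z_j(x)$ is Poisson with mean $y_j(x)=m\nu(\B(x,r_j))$.

Take $q=\gamma^{1/b}$ in \eqref{disc}, and put
\[
\Phi^-=\Phi_{\gamma^2a}=\sum_jr_j^p\,\nu\{y_j<\gamma t_j\},\qquad\Phi^+=\Phi_{\gamma a}=\sum_jr_j^p\,\nu\{y_j<t_j\}.
\]
As $a'=\gamma^4a$, Theorem \ref{th:geo} and \eqref{disc} give $D_{a'}(\nu)^p\le C\Phi^-$ and $\Phi^+\le CD_a(\nu)^p$. So it suffices to show that, with probability at least $1-\alpha/2$,
\begin{equation}\label{target}
\tfrac12\Phi^--C\eps_n^p\le\hat T_n\le C(\Phi^++\eps_n^p).
\end{equation}
We use the subscripts $\mathrm c$ and $\mathrm f$ for the coarse and fine parts of each sum. The $t_j$ form a geometric sequence, and $r_j^p\le C(n\log n)^{-p/b}(t_j\log n)^{p/b}$. Since $A>p/b$,
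\begin{equation}\label{bias}
\sum_{j\text{ coarse or fine}}r_j^pe_j+\sum_{j\text{ discarded}}r_j^p\le C(n\log n)^{-p/b}\le C\eps_n^p.
\end{equation}

\emph{Coarse indices.} We have $\hat T_{\mathrm c}\ge0$. By Lemma \ref{le:score} and \eqref{bias}, $\E\hat T_{\mathrm c}\le\Phi^+_{\mathrm c}+C\eps_n^p$. For a lower bound, let $\varphi=\sum_{j\text{ coarse}}r_j^p\ind\{y_j<\gamma t_j\}$. Then
\[
\hat T_{\mathrm c}\ge\frac1m\sum_{i=1}^m\varphi(X_i)-V,\qquad
V=\frac1m\sum_{i=1}^m\sum_{j\text{ coarse}}r_j^p\,\ind\{y_j(X_i)<\gamma t_j\}\big(1-g_j(Z_j(X_i))\big).
\]
Here $V\ge0$ and $\E V\le C\eps_n^p$. As $0\le\varphi\le C$, the average of the $\varphi(X_i)$ has mean $\Phi^-_{\mathrm c}$ and variance at most $C\Phi^-_{\mathrm c}/m$. By the inequalities of Markov and Chebyshev, with probability at least $1-\alpha/4$,
\[
\Phi^-_{\mathrm c}-C\sqrt{\Phi^-_{\mathrm c}/n}-C\eps_n^p\le\hat T_{\mathrm c}\le C(\Phi^+_{\mathrm c}+\eps_n^p).
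\]
The left side is at least $\frac12\Phi^-_{\mathrm c}-C\eps_n^p$, since $1/n\le\eps_n^p$.

\emph{Fine indices.} Let $U_j=m^{-1}\sum_{i\le m}g_j(Z_j(X_i))$. The counts $Z_j(x)$ and $Z_j(x')$ are independent when $\|x-x'\|>2r_j$. Conditioning on $\mathcal P$ and applying the Cauchy--Schwarz inequality to the other covariances, we get
\[
\Var U_j\le\frac{n^{1/4}}m+n^{1/4}\int\!\!\int_{\B(x,2r_j)}\Pb(Z_j(x')\le k)^{1/2}\,d\nu(x')\,d\nu(x).
\]
Split $\B(x,2r_j)$ into a bounded number of Borel sets $F$ of diameter at most $r_j$. For $x'\in F$,
\begin{equation}\label{pois}
\Pb(Z_j(x')\le k)\le2^k\,\E2^{-Z_j(x')}=2^ke^{-y_j(x')/2}\le2^ke^{-m\nu(F)/2}.
\end{equation}
Since $\nu(F)e^{-m\nu(F)/4}\le4/m$, it follows that $\Var U_j\le C2^{k/2}n^{-3/4}\le Cn^{-1/2}$. Hence
\[
\E|\hat T_{\mathrm f}-\E\hat T_{\mathrm f}|\le Cn^{-1/4}\sum_{j\text{ fine}}r_j^p\le Cn^{-1/4}(\bar t/n)^{p/b}\le C\eps_n^p .
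\]
By Lemma \ref{le:score}, \eqref{bias} and Markov's inequality, $\Phi^-_{\mathrm f}-C\eps_n^p\le\hat T_{\mathrm f}\le\Phi^+_{\mathrm f}+C\eps_n^p$ with probability at least $1-\alpha/4$. Adding the two parts, and using \eqref{bias} for the discarded indices, proves \eqref{target}.
\end{proof}

\begin{proof}[Proof of Corollary \ref{co:const}]
For each integer $i\ge2$ with $i\eta\le\lambda^{-b}$, run the test of Corollary \ref{co:test} with $(a',a)=((i-1)\eta,i\eta)$ and $\eps=0$, dividing $\alpha$ equally among the tests. Let $\hat\Upsilon_n$ be the largest value $i\eta$ that is not rejected, or $\eta$ if there is none.

With probability at least $1-\alpha$, \eqref{main} holds for all the pairs. Then no value $i\eta\le\Upsilon_\lambda(\nu)$ is rejected, and each value that is not rejected satisfies $D_{(i-1)\eta}(\nu)<C\eps_n$. This gives \eqref{sand}.

Next, suppose that $0<a<\Upsilon_\lambda(\nu;\eps)$ for all $\eps>0$. Then $D_a(\nu)=0$, so by Theorem \ref{th:geo}(i), $\nu\in\St_{a'}$ for all $a'<a$. Hence $\Upsilon_\lambda(\nu;\eps)\downarrow\Upsilon_\lambda(\nu)$ as $\eps\downarrow0$. For consistency, let $\eta$ and $\alpha$ decrease so slowly that \eqref{sand} applies and $C(\eta,\alpha)\eps_n\to0$.
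\end{proof}

\begin{proof}[Proof of Theorem \ref{th:metric}]
Euclidean geometry was used in the two parts of Theorem \ref{th:geo} and in the bound on $\Var U_j$. We replace each of these arguments.

\emph{First, $R_{a_1}\le CD_{a_2}$ whenever $a_1<2^{-b}a_2$.} In the proof of Theorem \ref{th:geo}(i), use the disjoint balls $\B(x_i,r/2)$ for the events involving $Y$. Each has $\sigma$-mass at least $a_2(1/2-\eta)^br^b$. The proof then applies with $c_1=a_2(1/2-\eta)^b-a_1q^{-b}>0$ and with $1$ in place of $3^d$.

\emph{Second, $D_{2^{-b}a_1}\le CR_{a_1}$.} Write $\rho=\rho_{a_1}$ and $h=R_{a_1}(\nu)$. We may assume that $h>0$. We may also assume that $G=\{\rho<\lambda\}$ is non-empty, since otherwise $h=\lambda$. Put $s(x)=3\max(\rho(x),h)$.

We choose centres successively, as in Vitali's lemma. The candidates at step $i$ are the points $x\in G$ with $\dist(x,x_l)>s(x)+s(x_l)$ for all $l<i$. We take a candidate $x_i$ whose value of $s$ is at most twice the infimum over the candidates. By compactness the process stops. Each $x\in G$ is eliminated by a centre with $s(x_l)\le2s(x)$, so it lies within $3s(x)$ of a centre. Each $x\notin G$ lies within $1=\rho(x)/\lambda$ of a centre.

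Let $\sigma$ be the image of $\nu$ under a nearest-centre map. Then $W_p(\nu,\sigma)\le Ch$. The map sends $\B(x_i,s(x_i)/2)$ to $x_i$, and $\B(x_i,r/2)$ into $\B(x_i,r)$. Since $\rho(x_i)<\min(s(x_i)/2,\lambda)$, for $r\le\lambda$ we get
\[
\sigma(\B(x_i,r))\ge\nu\big(\B(x_i,\max(r,s(x_i))/2)\big)\ge a_1(r/2)^b .
\]

\emph{Third, the statistic.} Define $\gamma<1$ by $a'=8^{-b}\gamma^3a$. Put $r_j=\lambda\gamma^{j/b}$ and $t_j=m\gamma2^{-b}ar_j^b$. From the observations after $X_{3m}$, form a second independent Poisson process $\mathcal P'$ with intensity $m\nu$, truncated in the same way. Let $\chi_j(x)$ be the indicator that $\B(x,2r_j)$ contains at most $k$ of its points. In \eqref{stat}, multiply each fine term by $\chi_j(X_i)$.

Given $\mathcal P'$, the new $U_j$ has variance at most
\[
n^{1/4}\Big(\frac1m+\int\chi_j(x)\,\nu(\B(x,2r_j))\,d\nu(x)\Big).
\]
By the computation in \eqref{pois}, the expectation of this bound is at most $C2^kn^{-3/4}\le Cn^{-1/2}$. Let $F_j=\{x:m\nu(\B(x,2r_j))<\gamma t_j\}\subset\{y_j<\gamma t_j\}$. By Lemma \ref{le:score},
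\[
\nu(F_j)-\int_{F_j}(1-\chi_j)\,d\nu-e_j\le\E(U_j\mid\mathcal P')\le\nu\{y_j<t_j\}+e_j .
\]
The integral has expectation at most $\Pb(\mathrm{Poisson}(\bar t)>k)\le e^{\bar t}2^{-k}\le Ce_j$. So the previous proof gives \eqref{target}, now with $\Phi^+=\Phi_{\gamma2^{-b}a}$ and $\Phi^-=\sum_jr_j^p\nu(F_j)$.

By \eqref{disc} and the first point, $\Phi^+\le CD_a(\nu)^p$. Let $a_1=4^{-b}\gamma^3a=2^ba'$. If $2r_j<\rho_{a_1}(x)\le2r_{j-1}$, then $x\in F_j$. Hence $R_{a_1}(\nu)^p\le C\Phi^-$, and the second point gives $D_{a'}(\nu)^p\le C\Phi^-$.
\end{proof}

\section{Proofs of the results in Section \ref{sec:lower}}

Let $\mathbf e=(1,0,\dots,0)\in\R^d$.

\begin{proof}[Proof of Theorem \ref{th:lower}]
By Theorem \ref{th:geo}(i), $D_{a'}\ge cR_{a'/2}$. So it suffices to find alternatives with $R_{a'/2}\ge c\eps_n$.

If $b\le p$, then $\eps_n\le2n^{-1/p}$. Compare $\delta_0\in\St_a$ with $\nu=(1-\alpha/n)\delta_0+(\alpha/n)\delta_{\mathbf e}$. For large $n$ we have $\rho_{a'/2}(\mathbf e)=\lambda$, so $R_{a'/2}(\nu)\ge\lambda(\alpha/n)^{1/p}$. The laws of the two samples are within $\alpha$ in total variation, which proves \eqref{low}.

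From now on $b>p$, so that $\eps_n\le2(n\log n)^{-1/b}$ for large $n$. Let $k=\lceil2\log n\rceil$ and $q=2^{-d/b}\le1/2$. Fix $s\in(0,d^{-1/2}]$ and then $w\in(0,1/2]$ such that
\[
\frac12\Big(\frac{q}{2\sqrt d\,s}\Big)^b\ge a,\qquad w<\frac{a'}2\Big(\frac s3\Big)^b .
\]

\emph{The sites.} Let $J$ be the least integer with $K=2^{dJ}\ge30nk$, and put $h=sq^J=sK^{-1/b}$. Thus $h\ge c\eps_n$. The sites $x_1,\dots,x_K$ are the points
\[
s(1-q)\sum_{l=0}^{J-1}q^lu_l,\qquad u_0,\dots,u_{J-1}\in\{0,1\}^d.
\]
They lie in $[0,s-h]^d$. Since $q\le1/2$, their mutual distances are at least $s(1-q)q^{J-1}\ge h$. The $(sq^l/h)^b$ sites that share their first $l$ digits are within $\sqrt d\,sq^l$ of one another. Hence, for $\sqrt d\,h\le r\le\sqrt d\,s$, each ball $\B(x_i,r)$ contains at least $(qr/(\sqrt d\,h))^b$ sites. Attach to $x_i$ the satellite $x_i'=x_i+h\mathbf e/2$. It is at distance at least $h/2$ from all sites and from all other satellites.

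\emph{The masses of the satellites.} We use the moment-matching construction of \cite{wy16,wy19} in an explicit form. Let $v_0,\dots,v_k$ be the extremal points of the Chebyshev polynomial of degree $k$ for the interval $[1,k^2]$. Let $L_i$ be the value at $w$ of the $i$th Lagrange basis polynomial for these nodes. Then $P(w)=\sum_iL_iP(v_i)$ whenever $\deg P\le k$. The signs of the $L_i$ alternate, so $\sum_i|L_i|$ is the modulus of the Chebyshev polynomial at $w$. This is at most $((k+1)/(k-1))^k\le9$. Put $\Lambda=\sum_iL_i^+=1+\sum_iL_i^-\le9$. The probability measures
\[
\varpi_0=\frac1\Lambda\sum_iL_i^+\delta_{v_i},\qquad\varpi_1=\frac1\Lambda\Big(\delta_w+\sum_iL_i^-\delta_{v_i}\Big)
\]
have the same moments up to order $k$.

For $\iota=0,1$, complete $(w/v)\varpi_\iota(dv)$ to a probability measure $\mathcal L_\iota$ by an atom at zero. Both $\mathcal L_0$ and $\mathcal L_1$ are carried by $[0,k^2]$, have mean $w$, and have the same moments up to order $k$. Moreover $\mathcal L_0$ gives no mass to $(0,1)$, whereas $\mathcal L_1\{w\}\ge1/9$.

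\emph{The priors.} Under prior $\iota$, draw $V_1,\dots,V_K$ independently from $\mathcal L_\iota$, and put
\[
\xi=\frac1K\sum_{i=1}^K(\delta_{x_i}+V_i\delta_{x_i'}),\qquad\nu=\xi/|\xi| .
\]
Always $|\xi|\ge1$. Since $\Var V_i\le k^2=o(K)$, we have $|\xi|\le2$ with probability tending to one.

Under prior $0$, on this event, every atom of $\nu$ has mass at least $1/(2K)=(h/s)^b/2$. We claim that, for $z\in\supp\nu$ and $r\le\sqrt d\,s$,
\[
\nu(\B(z,r))\ge\frac12\Big(\frac{qr}{2\sqrt d\,s}\Big)^b\ge ar^b .
\]
For $r\le2\sqrt d\,h$ the atom at $z$ suffices. For larger $r$, the ball contains some $\B(x_i,r/2)$, and we count the sites in it. If instead $\sqrt d\,s<r\le\lambda$, the ball has mass $1\ge ar^b$. Thus $\nu\in\St_a$.

Under prior $1$, with probability tending to one, at least $K/10$ indices have $V_i=w$. For each of them
\[
\nu(\B(x_i',h/3))\le w(h/s)^b<(a'/2)(h/3)^b,
\]
so $\rho_{a'/2}(x_i')\ge h/3$. When $|\xi|\le2$, these satellites have total mass at least $w/20$. Thus $R_{a'/2}(\nu)\ge(w/20)^{1/p}h/3\ge c\eps_n$.

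\emph{The priors cannot be distinguished.} Suppose that we observe a Poisson process with intensity $2n\xi$. The counts at the $2K$ points are independent, and those at the sites have the same law under both priors. The count at a satellite is Poisson with random mean $Y=2nV_i/K\le k/15$. Expand $e^{-Y}Y^z/z!$ in powers of $Y$ and sum over $z$. This bounds the total variation distance between the two laws of that count by
\[
\frac12\sum_{l>k}\frac{2^l}{l!}\,|\E_0Y^l-\E_1Y^l|\le\frac12\sum_{l>k}\Big(\frac{2e}{15}\Big)^l\le e^{-k}\le n^{-2}.
\]
So the two laws of the whole process are within $Kn^{-2}\to0$.

Given $\xi$, the process has at least $n$ points with probability at least $1-2/n$. On that event, $n$ of its points chosen at random without replacement form an i.i.d.\ sample from $\nu$. Applying $\phi$ to them shows that the left side of \eqref{low} is at least $1-o(1)$, uniformly in $\phi$.
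\end{proof}

\begin{proof}[Proof of Proposition \ref{pr:need}]
(i) Let $\nu_t=(1-t)\delta_0+t\delta_{\mathbf e}$, $t_0=a\lambda^b$ and $t_1=t_0-c_1/\sqrt n$. Then $\nu_{t_0}\in\St_a$. For small $c_1$, Pinsker's inequality shows that the laws of the samples from $\nu_{t_0}$ and $\nu_{t_1}$ are within $\alpha$ in total variation.

Put $u=(1-\lambda)/2$, and consider a transport from $\nu_{t_1}$ to some $\sigma\in\St_a$. If $\supp\sigma$ misses $\B(\mathbf e,u)$, a mass $t_1$ moves by at least $u$. Otherwise $\sigma(\B(\mathbf e,\lambda+u))\ge t_0$, and a mass $t_0-t_1$ moves by at least $u$ from the origin. Hence $D_a(\nu_{t_1})^p\ge c_1u^p/\sqrt n$ for large $n$.

(ii) For $\omega\in\{0,1\}^{\mathbb N}$, define $\nu_\omega$ as follows. Spread mass $1/2$ uniformly on $[3/4,1]^d$, put mass $c_1\omega(i)2^{-id}$ at $2^{-i}\mathbf e$ for each $i\ge1$, and put the rest at the origin. Take $c_1\le1/4$ with $4^dc_1\le\omega_d/2$.

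Each $\nu_\omega$ is standard, since a ball of radius at least $2^{-i}$ around $2^{-i}\mathbf e$ contains the origin. If $\omega$ has finitely many ones, then $\Upsilon(\nu_\omega)=2^{d-1}\ge1$. If it has infinitely many, the balls $\B(2^{-i}\mathbf e,2^{-i-2})$ show that $\Upsilon(\nu_\omega)\le1/2$. So $\omega\mapsto\min(\Upsilon(\nu_\omega),1)$ is nowhere continuous.

We conclude with the category argument used in \cite{cmp}. The map $\omega\mapsto\nu_\omega$ is continuous in total variation. The expectations of a consistent estimator, truncated to $[0,1]$, would therefore be continuous functions of $\omega$ converging pointwise to a nowhere continuous function. This contradicts Baire's theorem.
\end{proof}

\end{document}
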